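\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\KL}{KL}
\newcommand{\KLinf}{\mathrm{KL}_{\inf}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Law of the Iterated Logarithm for $\KLinf$ under a First Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the true mean, the empirical $\KLinf$ is known to satisfy $\limsup_t t\,\KLinf/\log\log t=1$ when the data have finite variance and lie in a deterministic envelope of size $o(\sqrt{t/\log\log t})$. We remove the variance assumption. When only the mean is finite, the correct normalization is $\log\log(1/\Ebb|\widehat\mu_t-\mu|)$, and with it the constant is again $1$. The lower bound holds for every nondegenerate integrable law. The upper bound needs a negligible upper tail, which is automatic whenever a slowly growing deterministic upper envelope exists. The envelope may also be the sample maximum, which covers every law with finite variance. For laws bounded above, the constant on the scale $\log\log t$ can be any number in $[0,1]$, and a triple logarithm can occur. In the domain of attraction of a stable law with index $\alpha\in(1,2)$ and positivity parameter $\rho$, the constant is $1/(\alpha\rho)$.
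\end{abstract}

\section{Introduction}
Let $X,X_1,X_2,\dots$ be i.i.d., nonconstant and integrable, with mean $\mu$. These are our only standing assumptions. Write $\widehat P_t$, $\widehat\mu_t$ and $M_t$ for the empirical law, the mean and the maximum of $X_1,\dots,X_t$. An \emph{envelope} is a sequence of real numbers $B_t$, possibly random, such that almost surely $B_t\ge M_t$ for all large $t$. Given an envelope, set
\[
\KLinf^{(t)}(\nu,m):=\inf\Big\{\KL(\nu\|Q):Q\in\mathcal P((-\infty,B_t]),\ \int x\,dQ(x)\ge m\Big\},
\qquad L_t:=t\,\KLinf^{(t)}(\widehat P_t,\mu).
\]
We study the almost sure growth of $L_t$. Giving $Q$ a lower endpoint below the data does not change $L_t$ for large $t$ (Lemma~\ref{lem:dual}), so the usual classes $\mathcal P([a,b])$ and $\mathcal P([-B_t,B_t])$ are included. The choice $B_t=M_t$ makes $e^{-L_t}$ the one-sided empirical likelihood ratio of \citet{owen}.

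When $X$ has finite variance $\sigma^2$, the law of the iterated logarithm (LIL) of \citet{hw} says that $\limsup_t(\mu-\widehat\mu_t)/\sqrt{2\sigma^2t^{-1}\log\log t}=1$ almost surely. \citet[Theorem 6]{rr} deduced that $\limsup_tL_t/\log\log t=1$ if, in addition, $B_t$ is deterministic, nondecreasing and $o(\sqrt{t/\log\log t})$, and eventually bounds $\max_{i\le t}|X_i|$. Their proof approximates $L_t$ by $t(\mu-\widehat\mu_t)_+^2/(2\sigma^2)$, so it has no counterpart for general integrable data. Our main result, Theorem~\ref{thm:main}, is that an exact law holds nonetheless:
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\frac{L_t}{\ell_t}=1\quad\text{almost surely},
\qquad\text{where}\quad \ell_t:=\log\log\frac1{\Ebb|\widehat\mu_t-\mu|}.
\end{equation}
Here $\ell_t$ is defined for large $t$ and tends to infinity. The law \eqref{eq:main} holds for every deterministic envelope of size $o(\sqrt{t/\log\log t})$, and for larger ones when the variance is infinite. Nothing beyond integrability is asked of the lower tail. Since $\ell_t\sim\log\log t$ as soon as some moment of order above $1$ is finite, the theorem of Ram and Ramdas is a special case. We also show that the running maximum of $L_t$, divided by $\ell_t$, converges to $1$.

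Three further conclusions follow from the theorem and its proof.
\begin{itemize}
\item With $B_t=M_t$, we have $\limsup_tL_t/\log\log t=1$ for every law with finite variance, and throughout the domain of attraction of the normal law. \citet[Appendix C]{rr} show that their hypothesis fails for some laws with finite variance.
\item For laws bounded above and a constant envelope, \eqref{eq:main} holds without exception. The value of $\limsup_tL_t/\log\log t$ then ranges over all of $[0,1]$, and there are laws with $\limsup_tL_t/\log\log\log t=1$.
\item A heavy upper tail raises the constant. If $X$ is attracted to a stable law of index $\alpha\in(1,2)$ and $B_t=M_t$, the constant is $1/(\alpha\rho)$, where $\rho=\lim_t\Pbb(\widehat\mu_t>\mu)$.
\end{itemize}
Bandit indices and sequential tests compare $L_t$ with a threshold \citep{ht10,ht15,deep}. Our results identify, to first order, the smallest threshold that the true mean violates only finitely often.

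\paragraph{Related Work.}
The closest work is \citet{rr}. For bounded observations with a constant conditional mean, \citet{ar}, building on \citet{oj}, prove a regret bound for a mixture of bets that gives the upper LIL with constant $1$. They allow dependence, which we do not. Other recent results concern fixed-time concentration \citep{ming} and limits in distribution for bounded data \citep{war,deep}. For empirical likelihood, \citet{vz} connect the LIL with tests of power one, and \citet{peng} constructs confidence intervals under heavy tails. We know of no earlier exact LIL for $\KLinf$ or empirical likelihood under infinite variance.

For sums, such laws are classical. \citet{klass} introduced a normalization built from the truncated moment that we call $g$, and \citet{kt} obtained one-sided laws on the scale $t\,\Ebb|\widehat\mu_t-\mu|$ when the mean is barely finite. LILs for self-normalized sums are due to \citet{gk}, to \citet{shao} in stable domains, and to \citet{jsz}. They concern a quadratic statistic, which in general does not approximate $L_t$ under heavy tails. We borrow the dual formula for $\KLinf$ from \citet{ht10,ht15}, the geometric grid of supermartingales from \citet{dr} and \citet{howard}, and the statement of an LIL as a limit from \citet{chen}. We also use the Cram\'er--Lundberg change of measure and the last-occurrence argument of the Feller--Chung lemma \citep[see][]{ct}. The new steps are the crossing bound of Lemma~\ref{lem:cross} and the dichotomy in the proof of Theorem~\ref{thm:main}.

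Section~\ref{sec:upper} proves the upper bound, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:stable} the law for stable tails. The lemmas are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:apps} checks the hypotheses in concrete cases, and Appendix~\ref{app:crit} treats envelopes of critical size.

\section{An Upper Law of Iterated Logarithm under a First Moment}\label{sec:upper}
Put $Y=\mu-X$, $Y_i=\mu-X_i$ and $\psi(u)=\min(u^2,|u|)$. For $\lambda\ge0$ define
\[
h(\lambda)=\Ebb\min(\lambda Y^2,|Y|),\qquad
g(\lambda)=\lambda h(\lambda)=\Ebb\psi(\lambda Y),\qquad
Z_t(\lambda)=\sum_{i=1}^t\log\big((1+\lambda Y_i)_+\big),
\]
with $\log0=-\infty$. The function $h$ is continuous, nondecreasing, and positive on $(0,\infty)$. Both $h$ and $Z_t$ are concave and vanish at $0$. For $\lambda>0$ and $0<r\le1$ we therefore have
\begin{equation}\label{eq:basic}
h(r\lambda)\ge r\,h(\lambda),\qquad Z_t(r\lambda)\ge r\,Z_t(\lambda),\qquad \Ebb\big[|Y|;|Y|>1/\lambda\big]\le h(\lambda).
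\end{equation}
For small $\lambda>0$ write $H(\lambda)=\log\log(1/h(\lambda))$. We say that the upper tail is negligible if
\begin{equation}\label{eq:T}\tag{T}
\Ebb[X-\mu;\,X-\mu>y]=o\big(h(1/y)\big)\qquad(y\to\infty).
\end{equation}
This holds, for example, whenever $\Ebb(X_+)^2<\infty$; see Proposition~\ref{prop:T}.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:T}. For every envelope,
\[
\boxed{\ \Pbb\Big(\limsup_{t\to\infty}\frac{L_t}{\ell_t}\le1\Big)=1.\ }
\]
\end{theorem}

The statistic $L_t$ is a maximum of $Z_t(\lambda)$ over $\lambda$. A given $\lambda$ ever reaches level $x$ with probability at most about $e^{-x}$, and there are about $\log t$ geometric scales between $1/t$ and $1$. This suggests the bound $\log\log t$. If $X$ is barely integrable, however, then at most scales $Z_t(\lambda)$ is nearly a deterministic downward drift, and such scales should count for much less than one each. Lemma~\ref{lem:cross} supplies weights for them, and these weights add up to the order $\log(1/h(1/t))$. We first record the dual formula and the relation between $h$ and $\ell_t$.

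\begin{lemma}\label{lem:dual}
If $B_t\ge M_t$ and $B_t>\mu$, then $L_t=\max\{Z_t(\lambda):0\le\lambda\le1/(B_t-\mu)\}<\infty$, and the infimum defining $L_t$ is attained by a law on $\{X_1,\dots,X_t,B_t\}$. For every envelope these conditions hold for all large $t$, almost surely.
\end{lemma}

\begin{lemma}\label{lem:scale}
We have $\ell_t=H(1/t)+O(1)$. As $\lambda\downarrow0$, $H(\lambda)\le\log\log(1/\lambda)+O(1)$. If $\Ebb|X|^{1+\eps}<\infty$ for some $\eps>0$, then $H(\lambda)=\log\log(1/\lambda)+O(1)$.
\end{lemma}

\begin{lemma}\label{lem:cross}
Assume \eqref{eq:T}. Fix $\theta\in(0,1)$ and let $q(\lambda)=\Ebb\min(|\lambda Y|^2,|\lambda Y|^\theta)$. There is $C<\infty$ such that, for all small $\lambda>0$ and all $x\ge2/\theta$,
\[
\Pbb\Big(\sup_tZ_t(\lambda)>x\Big)\le C\,\frac{q(\lambda)}{g(\lambda)}\,e^{-\theta x}.
\]
\end{lemma}

\begin{lemma}\label{lem:grid}
Let $r\in(0,1)$ and $a>0$. If the probabilities $\Pbb(\sup_tZ_t(r^k)>aH(r^k))$ are summable over large $k$, then $\limsup_tL_t/\ell_t\le a/r$ almost surely, for every envelope.
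\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\theta\in(0,1)$, take $q$ from Lemma~\ref{lem:cross}, and set $G(\lambda)=\int_0^\lambda q(s)s^{-2}\,ds$. For $y\ge0$, the integral $\int_0^\lambda\min((sy)^2,(sy)^\theta)s^{-2}\,ds$ equals $\lambda y^2$ if $\lambda y\le1$. Otherwise it lies between $y$ and $y+y/(1-\theta)$. Tonelli's theorem gives
\[
h(\lambda)\le G(\lambda)\le\frac{2-\theta}{1-\theta}\,h(\lambda).
\]
In particular $G(0+)=0$. Let $\lambda_k=\theta^k$. On $[\lambda_{k+1},\lambda_k]$ each of $q$ and $h$ varies by a factor of at most $\theta^{-2}$. Lemma~\ref{lem:cross} therefore gives, for large $k$,
\begin{align*}
\Pbb\Big(\sup_tZ_t(\lambda_k)>\theta^{-2}H(\lambda_k)\Big)
&\le\frac{C\,q(\lambda_k)}{\lambda_kh(\lambda_k)}\Big(\log\frac1{h(\lambda_k)}\Big)^{-1/\theta}\\
&\le C'\int_{\lambda_{k+1}}^{\lambda_k}\frac{G'(s)}{G(s)}\Big(\log\frac1{G(s)}\Big)^{-1/\theta}ds .
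\end{align*}
Substituting $v=\log(1/G(s))$ bounds the sum over large $k$ by $C'\int_1^\infty v^{-1/\theta}\,dv<\infty$. By Lemma~\ref{lem:grid}, $\limsup_tL_t/\ell_t\le\theta^{-3}$ almost surely. Let $\theta\uparrow1$ along a sequence.
\end{proof}

\section{A Matching Lower Law for Every Integrable Distribution}\label{sec:lower}
Enlarging the envelope decreases $L_t$, so a lower bound must restrict its growth. Call an envelope \emph{slow} if almost surely $B_t\le\max(M_t,\mu+b_t)$ for all large $t$, where the $b_t>0$ are deterministic and
\begin{equation}\label{eq:S}\tag{S}
t\,g(1/b_t)/\ell_t\to\infty .
\end{equation}
We have $g(1/b)\ge g(1)/b^2$ for $b\ge1$, and $\ell_t\le\log\log t+O(1)$. So for every law, $B_t=M_t$ is slow, and so is any deterministic envelope of size $o(\sqrt{t/\log\log t})$. If the variance is infinite, then $b^2g(1/b)\to\infty$ and \eqref{eq:S} allows more.

Finitely many of the $L_t$ may be infinite. We discard them and define the running maximum $L_t^*=\max\{L_n:n\le t,\ L_n<\infty\}$, with $\max\emptyset=0$. For every positive nondecreasing sequence $\varphi_t\to\infty$,
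\begin{equation}\label{eq:star}
\limsup_tL_t/\varphi_t=\limsup_tL_t^*/\varphi_t\qquad\text{almost surely}.
\end{equation}
This applies also to $\varphi_t=\ell_t$, since $\ell_t\sim H(1/t)$.

\begin{theorem}\label{thm:main}
For every slow envelope, $\liminf_tL_t^*/\ell_t\ge1$ almost surely. If \eqref{eq:T} also holds, then
\[
\boxed{\ \Pbb\Big(\limsup_{t\to\infty}\frac{L_t}{\ell_t}=\lim_{t\to\infty}\frac{L_t^*}{\ell_t}=1\Big)=1.\ }
\]
Condition \eqref{eq:T} is automatic if $\mu+b_t$ is an envelope for some deterministic $b_t$ satisfying \eqref{eq:S}.
\end{theorem}

We divide the values of $\lambda$ into blocks according to the size of $h$. For large $j$ choose $s_j>0$ with $h(s_j)=(j!)^{-2}$. Then $s_j\downarrow0$, and by \eqref{eq:basic},
\begin{equation}\label{eq:sj}
h(s_{j+1})=\frac{h(s_j)}{(j+1)^2},\qquad s_{j+1}\le\frac{s_j}{(j+1)^2},\qquad g(s_{j+1})\le\frac{g(s_j)}{(j+1)^2}.
\end{equation}
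We show that every block offers a chance of about $e^{-x}$ of reaching level $x$, in one of two ways. Either the block contains a scale at which large values of $Y$ can be discarded, and then a change of measure produces many small gains. Or the tail of $Y$ decays so slowly that one observation produces the whole gain. Three lemmas prepare for this.

\begin{lemma}\label{lem:past}
For all $n\ge0$ and $\lambda>0$, $\Pbb(Z_n(\lambda)<-1)\le14\,n\,g(\lambda)$.
\end{lemma}

\begin{lemma}\label{lem:tilt}
Given $\theta,\delta>0$ and $R\ge1$, there is $C<\infty$ with the following property. If $x\ge1$, $0<g(\lambda)\le1$ and
\begin{equation}\label{eq:tilt}
\Ebb\big[(1+\lambda Y)_+^\theta;\,\lambda Y\le R\big]\ge1+\delta g(\lambda),
\end{equation}
then $\Pbb\big(\max_{t\le Cx/g(\lambda)}Z_t(\lambda)\ge x\big)\ge\frac12(1+R)^{-\theta}e^{-\theta x}$.
\end{lemma}

\begin{lemma}\label{lem:blocks}
Let $a,C>0$ and $\gamma<1$. Let $A_j$ be the event that some integer $t$ and some $\lambda\in(0,s_j]$ satisfy
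\[
1\le t\le1/g(s_{j+1}),\qquad t\,g(\lambda)\le C\log j,\qquad Z_t(\lambda)\ge a\log j .
\]
If $\Pbb(A_j)\ge j^{-\gamma}$ for all large $j$, then $\liminf_tL_t^*/\ell_t\ge a$ almost surely, for every slow envelope.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion is Proposition~\ref{prop:T}(iii). The boxed statement follows from the first assertion, Theorem~\ref{thm:upper} and \eqref{eq:star}. It remains to prove the first assertion.

Fix $a\in(0,1)$ and $\theta=1+\eps\in(1,2)$ with $a\theta<1$. Let $j$ be large and $x=a\log j$. By Lemma~\ref{lem:blocks}, it suffices to find $c,C>0$, independent of $j$, such that
\begin{equation}\label{eq:goal}
\Pbb(A_j)\ge c\,e^{-\theta x}.
\end{equation}
The function $(1+u)_+^\theta-1-\theta u$ is continuous and positive for $u\ne0$. It is asymptotic to $\theta\eps u^2/2$ at $0$ and grows at least linearly at $\pm\infty$. Hence it is at least $8\eta\psi(u)$ on $\mathbb R$, for some $\eta\in(0,1/8]$. Put
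\[
R=\eta^{-1/\eps},\qquad K=\lceil(x+6)/\log R\rceil .
\]
For $u>R$ we have $1+\theta u+8\eta\psi(u)\le4u$. Since $\Ebb Y=0$, it follows that
\begin{equation}\label{eq:trunc}
\Ebb\big[(1+\lambda Y)_+^\theta;\,\lambda Y\le R\big]\ge1+8\eta g(\lambda)-4\lambda\,\Ebb[Y;Y>R/\lambda].
\end{equation}

\emph{Case 1: some $\lambda=s_jR^{-k}$ with $0\le k<K$ satisfies $\Ebb[Y;Y>R/\lambda]\le\eta h(\lambda)$.}
By \eqref{eq:trunc}, this $\lambda$ satisfies \eqref{eq:tilt} with $\delta=4\eta$. Take $C$ from Lemma~\ref{lem:tilt}. By \eqref{eq:sj}, $s_{j+1}\le e^{-2x}s_j$, so $\lambda\ge e^{-x-6}s_j\ge e^{x-6}s_{j+1}$. Thus $g(\lambda)\ge e^{x-6}g(s_{j+1})$, and $Cx/g(\lambda)\le1/g(s_{j+1})$ for large $j$. Lemma~\ref{lem:tilt} now gives \eqref{eq:goal}.

\emph{Case 2: there is no such $k$.} Write $h_j=h(s_j)$. By \eqref{eq:basic}, for $0\le k<K$,
\[
h(s_jR^{-k-1})\ge\Ebb[Y;Y>R^{k+1}/s_j]>\eta\,h(s_jR^{-k}).
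\]
Iterating these inequalities and using $R^K\ge e^{x+6}$, we obtain
\begin{equation}\label{eq:flat}
\Ebb[Y;Y>e^{x+6}/s_j]\ge\eta^Kh_j\ge\eta\,e^{-\eps(x+6)}h_j .
\end{equation}
Let $t_0=\lceil1/g(s_j)\rceil$, $N=\lfloor1/g(s_{j+1})\rfloor$ and $D=28e^{x+1}h_j$. For $t_0\le t\le N$ set
\[
\lambda_t=\frac1{28\,t\,h_j},\qquad I_t=\{Z_{t-1}(\lambda_t)\ge-1\},\qquad J_t=\{Y_t>Dt\}.
\]
Then $\lambda_t\le s_j$, so $t\,g(\lambda_t)\le1/28$, and $\Pbb(I_t)\ge1/2$ by Lemma~\ref{lem:past}. On $J_t$ we have $\lambda_tY_t>e^{x+1}$. Hence $I_t\cap J_t\subseteq A_j$. The event $I_t$ is independent of $(J_t,\dots,J_N)$. Splitting according to the last $t\le N$ for which $J_t$ occurs gives
\begin{equation}\label{eq:last}
\Pbb(A_j)\ge\frac12\,\Pbb\Big(\bigcup_{t=t_0}^NJ_t\Big)\ge\frac12(1-e^{-\Sigma})\ge\frac14\min(1,\Sigma),
\qquad\Sigma:=\sum_{t=t_0}^N\Pbb(Y>Dt).
\end{equation}
Comparing the sum with an integral,
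\[
D\,\Sigma\ge\Ebb(Y-Dt_0)_+-\Ebb\big(Y-D(N+1)\big)_+ .
\]
Since $t_0\le2/g(s_j)$, we have $2Dt_0\le112e^{x+1}/s_j\le e^{x+6}/s_j$. The first term is therefore at least half the left side of \eqref{eq:flat}. Since $D(N+1)\ge1/s_{j+1}$, the second term is at most $h(s_{j+1})\le e^{-2x}h_j$. Consequently
\[
\Sigma\ge\frac{\frac12\eta e^{-\eps(x+6)}-e^{-2x}}{28e^{x+1}}\ge c'e^{-\theta x}
\]
for large $j$, with $c'>0$ depending only on $\theta$. With \eqref{eq:last}, this proves \eqref{eq:goal}. Finally let $a\uparrow1$ along a sequence.
\end{proof}

\section{Beyond a Negligible Upper Tail: An Extension to Stable Regimes}\label{sec:stable}
When \eqref{eq:T} fails, the sample can go unusually long without a large observation. Its mean is then too low, and an envelope that follows the sample maximum makes this deficit expensive to repair. We now compute the effect exactly. Suppose that $\Pbb(|X|>y)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, and that
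\[
\Pbb(X>y)/\Pbb(|X|>y)\to p\in[0,1].
\]
These are the laws attracted to a stable law of index $\alpha$. Define
\[
\rho=\frac12+\frac1{\pi\alpha}\arctan\Big((2p-1)\tan\frac{\pi\alpha}2\Big).
\]
This is the positivity parameter of the stable limit \citep{zolotarev}, so $\rho=\lim_t\Pbb(\widehat\mu_t>\mu)$. The proof uses only the formula.

\begin{theorem}\label{thm:stable}
Under these assumptions, for every slow envelope, and in particular for $B_t=M_t$,
\[
\boxed{\ \Pbb\Big(\limsup_{t\to\infty}\frac{L_t}{\log\log t}=\lim_{t\to\infty}\frac{L_t^*}{\log\log t}=\frac1{\alpha\rho}\Big)=1.\ }
\]
\end{theorem}

The constant increases strictly with $p$. It equals $1$ at $p=0$, $2/\alpha$ at $p=1/2$, and $1/(\alpha-1)$ at $p=1$. Hence \eqref{eq:T} cannot be dropped from Theorem~\ref{thm:upper}, even if $1$ is replaced by a larger universal constant. Applying the theorem to $X$ and to $-X$ shows that the two-sided empirical likelihood statistic $\sup_{\lambda\in\mathbb R}Z_t(\lambda)$ has constant $1/(\alpha\min(\rho,1-\rho))$.

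The proof locates the power $\theta$ at which $e^{\theta Z_t(\lambda)}$ stops being a supermartingale. That this power is $\alpha\rho$ reflects the classical form of the harmonic function of a stable process killed on leaving a half-line \citep{silverstein}. We verify it directly. Write $w(\lambda)=\Pbb(|\lambda Y|>1)$.

\begin{lemma}\label{lem:stable}
Let $0<\theta<\alpha$. As $\lambda\downarrow0$, the ratio $g(\lambda)/w(\lambda)$ has a positive finite limit, and
\[
\frac{\Ebb(1+\lambda Y)_+^\theta-1}{w(\lambda)}\to\Psi(\theta),
\]
where $\Psi(\theta)$ is finite and has the sign of $\theta-\alpha\rho$. Moreover,
\[
\lim_{R\to\infty}\limsup_{\lambda\downarrow0}\frac{\Ebb[(1+\lambda Y)_+^\theta;\,\lambda Y>R]}{w(\lambda)}=0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Lemma~\ref{lem:scale}, $\ell_t\sim\log\log t$, and $H(r^k)=\log k+O(1)$ for fixed $r\in(0,1)$.

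Let $0<\theta<\alpha\rho$. By Lemma~\ref{lem:stable}, $e^{\theta Z_t(\lambda)}$ is a nonnegative supermartingale for small $\lambda$. Ville's maximal inequality gives $\Pbb(\sup_tZ_t(\lambda)>x)\le e^{-\theta x}$. So Lemma~\ref{lem:grid} applies with any $a>1/\theta$ and any $r\in(0,1)$. Letting $a\downarrow1/\theta$, $r\uparrow1$ and $\theta\uparrow\alpha\rho$ yields $\limsup_tL_t/\ell_t\le1/(\alpha\rho)$.

Now let $\alpha\rho<\theta<\alpha$. By Lemma~\ref{lem:stable}, there are $R\ge1$ and $\delta>0$ such that \eqref{eq:tilt} holds for all small $\lambda$. Take $0<a<1/\theta$, and apply Lemma~\ref{lem:tilt} with $\lambda=s_j$ and $x=a\log j$. By \eqref{eq:sj}, $Cx/g(s_j)\le1/g(s_{j+1})$ for large $j$. The hypothesis of Lemma~\ref{lem:blocks} therefore holds with the constant $Ca$ and any $\gamma\in(a\theta,1)$. Letting $a\uparrow1/\theta$ and $\theta\downarrow\alpha\rho$ yields $\liminf_tL_t^*/\ell_t\ge1/(\alpha\rho)$. Identity \eqref{eq:star} completes the proof.
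\end{proof}

\section{Conclusion}
The LIL for the empirical $\KLinf$ does not need a variance. Under a first moment its scale is $\log\log(1/\Ebb|\widehat\mu_t-\mu|)$. For slow envelopes the constant is always at least $1$. It equals $1$ when the upper tail is negligible, and $1/(\alpha\rho)$ in stable domains. For laws that violate \eqref{eq:T} and are not covered by Theorem~\ref{thm:stable}, we have proved only the lower bound. The exact growth in that case remains open, as do an integral test refining Theorem~\ref{thm:main} and a version for dependent data.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The formula is due to \citet{ht10,ht15}; we include the short argument for empirical laws. Let $Q$ be feasible with $\KL(\widehat P_t\|Q)<\infty$, and let $0\le\lambda\le1/(B_t-\mu)$. The function $1+\lambda(\mu-x)$ is nonnegative on $(-\infty,B_t]$. By Jensen's inequality,
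\[
\frac{Z_t(\lambda)}t-\KL(\widehat P_t\|Q)
=\int\log\frac{(1+\lambda(\mu-x))\,Q(\{x\})}{\widehat P_t(\{x\})}\,d\widehat P_t(x)
\le\log\int(1+\lambda(\mu-x))\,dQ(x)\le0 .
\]
Conversely, let $\lambda$ maximize $Z_t$ on this interval. A maximizer exists because $e^{Z_t}$ is continuous. As $Z_t(\lambda)\ge0$, every $1+\lambda Y_i$ is positive. Put mass $m_i=1/(t(1+\lambda Y_i))$ at $X_i$, and let $d=Z_t'(\lambda)/t$. Then $\sum_im_iY_i=d$ and $\sum_im_i=1-\lambda d$.

If $\lambda=0$, then $d\le0$, and if $\lambda$ is interior, then $d=0$. In both cases the $m_i$ define a feasible law $Q$. If $\lambda=1/(B_t-\mu)$, then $d\ge0$, and adding mass $\lambda d$ at $B_t$ gives a law $Q$ with mean $\mu$. In every case $t\KL(\widehat P_t\|Q)\le Z_t(\lambda)$.

Finally, $\Pbb(X>\mu)>0$, so almost surely $M_t>\mu$ for all large $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Split each $Y_i$ according to whether $|Y_i|\le t$, and center both parts. This gives
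\[
\Ebb|\widehat\mu_t-\mu|\le\big(\Ebb[Y^2;|Y|\le t]/t\big)^{1/2}+2\,\Ebb[|Y|;|Y|>t]\le\sqrt{h(1/t)}+2h(1/t).
\]
The Marcinkiewicz--Zygmund inequality \citep[see][]{ct} states that $\Ebb|\sum_iY_i|\ge c_0\,\Ebb(\sum_iY_i^2)^{1/2}$ for independent centered summands, with an absolute constant $c_0>0$. Also $(\sum_iY_i^2)^{1/2}\ge\sum_iY_i^2/\sum_i|Y_i|$, with $0/0=0$. By symmetry, and by Jensen's inequality conditionally on $Y_1$,
\[
\Ebb|\widehat\mu_t-\mu|\ge c_0\,\Ebb\frac{Y_1^2}{\sum_{i\le t}|Y_i|}\ge c_0\,\Ebb\frac{Y^2}{|Y|+t\,\Ebb|Y|}\ge\frac{c_0\,h(1/t)}{1+\Ebb|Y|}.
\]
Taking logarithms twice gives $\ell_t=H(1/t)+O(1)$. The other claims follow from $\lambda h(1)\le h(\lambda)\le\lambda^\eps\,\Ebb|Y|^{1+\eps}$, which holds for $\lambda,\eps\in(0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $\xi=(1+\lambda Y)_+^\theta$ and $U_t=e^{\theta Z_t(\lambda)}$, so that $U_t$ is a product of $t$ independent copies of $\xi$. On $[-1,\infty)$, the function $1+\theta u-(1+u)^\theta$ is positive for $u\ne0$, quadratic at $0$ and linear at infinity. So it is at least $2c\psi(u)$ for some $c\in(0,1/2]$. It follows that, for all real $u$,
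\[
(1+u)_+^\theta\le1+\theta u-2c\psi(u)+2|u|\mathbf 1\{u<-1\}.
\]
Put $u=\lambda Y$ and take expectations. By \eqref{eq:T}, the last term contributes $o(g(\lambda))$. For small $\lambda$ we get
\begin{equation}\label{eq:drift}
\Ebb\xi\le1-cg(\lambda),\qquad\text{and hence}\qquad\sum_{t\ge0}\Ebb U_t\le\frac1{cg(\lambda)} .
\end{equation}

Let $F(v)=0$ on $[0,1]$ and $F(v)=v-1-\log v$ for $v>1$. Then $F'$ is Lipschitz, $0\le F'\le1$, and $F''(v)\le1/v$ almost everywhere. For $v,z\ge0$, the remainder $F(vz)-F(v)-F'(v)v(z-1)$ is thus at most $v|z-1|$. If $|z-1|\le1/2$, Taylor's formula bounds it by $v(z-1)^2$. In either case,
\[
F(vz)\le F(v)+F'(v)v(z-1)+2v\,\psi(z-1).
\]
For all real $u$ we have $|(1+u)_+^\theta-1|\le\min(|u|,|u|^\theta)$, so $\Ebb\psi(\xi-1)\le q(\lambda)$. Since $\Ebb\xi\le1$ and $F'\ge0$,
\[
\Ebb[F(U_{t+1})\mid X_1,\dots,X_t]\le F(U_t)+2q(\lambda)U_t .
\]
Let $\tau=\inf\{t:Z_t(\lambda)>x\}$. We sum this inequality up to $\tau\wedge n$, and use $F(U_0)=0$ and \eqref{eq:drift}:
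\[
F(e^{\theta x})\,\Pbb(\tau\le n)\le\Ebb F(U_{\tau\wedge n})\le\frac{2q(\lambda)}{cg(\lambda)} .
\]
For $\theta x\ge2$ we have $F(e^{\theta x})\ge e^{\theta x}/2$. Letting $n\to\infty$ proves the lemma with $C=4/c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
By the Borel--Cantelli lemma, almost surely there is $k_0$ such that $\sup_tZ_t(r^k)\le aH(r^k)$ for all $k\ge k_0$. Since $\log((1+u)_+)<u$ for $u\ne0$, the increments of $Z_t(r^k)$ have mean in $[-\infty,0)$. By the strong law, almost surely $Z_t(r^k)\to-\infty$ for every $k$. Take $t$ large, and consider three ranges of $\lambda$.

If $\lambda\ge r^{k_0}$, then $Z_t(\lambda)<0$ by \eqref{eq:basic}, because $Z_t(r^{k_0})<0$. If $\lambda\le1/t$, then $Z_t(\lambda)\le\lambda\sum_iY_i\le|\widehat\mu_t-\mu|\le1$. Otherwise choose $k\ge k_0$ with $r\lambda<r^k\le\lambda$. If $Z_t(\lambda)\ge0$, then \eqref{eq:basic} gives
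\[
rZ_t(\lambda)\le Z_t(r^k)\le aH(r^k)\le aH(r/t).
\]
By \eqref{eq:basic} and Lemma~\ref{lem:scale}, $H(r/t)=\ell_t+O(1)$. Lemma~\ref{lem:dual} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:past}]
Write $g=g(\lambda)$. We may assume $ng\le1$. Let $u_i=\lambda Y_i\mathbf 1\{|\lambda Y_i|\le1\}$. Then $\Ebb u_i^2\le g$, and $|\Ebb u_i|\le g$ because $\Ebb Y=0$. Hence $\Ebb(\sum_{i\le n}u_i)^2\le2ng$. By Markov's inequality,
\[
\Pbb\Big(\max_{i\le n}|\lambda Y_i|>\tfrac12\Big)\le4ng,\qquad
\Pbb\Big(\sum_{i\le n}u_i^2>\tfrac12\Big)\le2ng,\qquad
\Pbb\Big(\sum_{i\le n}u_i<-\tfrac12\Big)\le8ng .
\]
Outside these three events $Z_n(\lambda)\ge-1$, since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $m\ge1$ be the left side of \eqref{eq:tilt}. Under $\mathbb Q$, let the $Y_i$ be i.i.d.\ with density $m^{-1}(1+\lambda y)_+^\theta\mathbf 1\{\lambda y\le R\}$ relative to their original law. The variable $\zeta=\log(1+\lambda Y_1)$ is then integrable and at most $\log(1+R)$. The relative entropy of the new law with respect to the old is $\theta\,\Ebb_{\mathbb Q}\zeta-\log m$, and it is nonnegative. Since $g(\lambda)\le1$,
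\[
\Ebb_{\mathbb Q}\zeta\ge\theta^{-1}\log(1+\delta g(\lambda))\ge\theta^{-1}g(\lambda)\log(1+\delta).
\]
Let $\tau=\inf\{t:Z_t(\lambda)\ge x\}$. Wald's identity at $\tau\wedge n$, with $n\to\infty$, gives $\Ebb_{\mathbb Q}\tau\le(x+\log(1+R))/\Ebb_{\mathbb Q}\zeta$. By Markov's inequality, $\mathbb Q(\tau\le Cx/g(\lambda))\ge1/2$ for $C=2\theta(1+\log(1+R))/\log(1+\delta)$.

On $\{\tau=n\}$, the likelihood ratio of the first $n$ observations is either $0$ or $m^{-n}e^{\theta Z_n(\lambda)}\le(1+R)^\theta e^{\theta x}$. Hence $\mathbb Q(\tau=n)\le(1+R)^\theta e^{\theta x}\,\Pbb(\tau=n)$. Sum over $n\le Cx/g(\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $T_j=\lceil1/g(s_j)\rceil$. For large $j$ we have $s_jh(s_j)/2\le1/T_j\le s_j$, so \eqref{eq:basic} gives $h(s_j)^2/2\le h(1/T_j)\le h(s_j)$. Thus $H(1/T_j)=\log\log(j!)+O(1)\sim\log j$. By Lemma~\ref{lem:scale} and the monotonicity of $H$,
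\begin{equation}\label{eq:ellj}
\ell_t\sim\log j\qquad\text{uniformly over }T_{j-1}\le t\le T_{j+3}.
\end{equation}

Let $E_j$ be the event $A_j$ for the shifted sequence $(Y_{T_{j-1}+i})_{i\ge1}$. For large $j$, \eqref{eq:sj} shows that $E_j$ depends only on observations with index in $(T_{j-1},T_{j+2}]$. These events are therefore independent along multiples of $3$. The probability that none occurs among the multiples of $3$ in $[n/2,n]$ is at most $\exp(-cn^{1-\gamma})$ for some $c>0$, and this is summable in $n$. So almost surely, for every large $n$, some $E_j$ with $n/2\le j\le n$ occurs.

By Lemma~\ref{lem:past} and \eqref{eq:sj}, $\Pbb(Z_{T_{j-1}}(s_j)<-1)\le28/j^2$. By the Borel--Cantelli lemma and \eqref{eq:basic}, almost surely $Z_{T_{j-1}}(\lambda)\ge-1$ for all $\lambda\le s_j$ and all large $j$. For such $j$, the event $E_j$ provides $t\in(T_{j-1},T_{j+2}]$ and $\lambda\in(0,s_j]$ with
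\[
Z_t(\lambda)\ge a\log j-1,\qquad t\,g(\lambda)\le1+C\log j .
\]
By \eqref{eq:ellj} and \eqref{eq:S}, the second inequality implies $g(\lambda)<g(1/b_t)$ for large $j$, so $\lambda b_t<1$. Since $Z_t(\lambda)>-\infty$, also $\lambda(M_t-\mu)<1$. The envelope is slow, so $\lambda(B_t-\mu)<1$, and Lemma~\ref{lem:dual} gives $a\log j-1\le L_t<\infty$.

It follows that almost surely $L^*_{T_{n+2}}\ge a\log(n/2)-1$ for all large $n$. Since $L_t^*$ is nondecreasing and $\ell_t\sim\log n$ on $[T_{n+2},T_{n+3}]$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
By regular variation, the measures $\Pbb(\lambda Y\in\cdot)/w(\lambda)$ converge vaguely on $\mathbb R\setminus\{0\}$ to the measure $\Lambda$ with density $\alpha|u|^{-1-\alpha}\big((1-p)\mathbf 1\{u>0\}+p\mathbf 1\{u<0\}\big)$. Karamata's theorem \citep[Section VIII.9]{feller} gives, for $R>0$ and $0\le s<\alpha$,
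\[
\frac{\Ebb[|\lambda Y|^2;|\lambda Y|\le R]}{w(\lambda)}\to\frac{\alpha R^{2-\alpha}}{2-\alpha},\qquad
\frac{\Ebb[|\lambda Y|^s;|\lambda Y|>R]}{w(\lambda)}\to\frac{\alpha R^{s-\alpha}}{\alpha-s}.
\]
These limits prove the claim about $g/w$ and the last claim of the lemma.

Let $f(u)=(1+u)_+^\theta-1-\theta u$. This function is continuous, $O(u^2)$ at $0$, and $O(|u|^{\max(1,\theta)})$ at infinity. The same limits control the contributions near $0$ and infinity, so $\Ebb f(\lambda Y)/w(\lambda)\to\int f\,d\Lambda$. As $\Ebb Y=0$, the asserted convergence holds with
\[
\Psi(\theta)=\alpha\big((1-p)I_++pI_-\big),\qquad I_\pm=\int_0^\infty f(\pm u)\,u^{-1-\alpha}\,du .
\]
For $1<\theta<\alpha$, two integrations by parts and the beta integral give
\begin{align*}
I_+&=\frac{\theta(\theta-1)}{\alpha(\alpha-1)}\int_0^\infty(1+u)^{\theta-2}u^{1-\alpha}\,du=\frac{\Gamma(-\alpha)\Gamma(\alpha-\theta)}{\Gamma(-\theta)},\\
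I_-&=\frac{\theta(\theta-1)}{\alpha(\alpha-1)}\int_0^1(1-u)^{\theta-2}u^{1-\alpha}\,du=\frac{\Gamma(-\alpha)\Gamma(1+\theta)}{\Gamma(1+\theta-\alpha)} .
\end{align*}
The integrals defining $I_\pm$ and the final expressions are analytic on $0<\operatorname{Re}\theta<\alpha$, so they agree throughout this strip. By the reflection formula,
\[
\Psi(\theta)=\frac{\alpha\,\Gamma(-\alpha)\Gamma(1+\theta)\Gamma(\alpha-\theta)}{\pi}\Big[p\sin\big(\pi(\alpha-\theta)\big)-(1-p)\sin(\pi\theta)\Big].
\]
The factor in front is positive, because $1<\alpha<2$. Put $z=\theta-\alpha/2$ and $z_0=\alpha\rho-\alpha/2$. Then $|z_0|<1/2$ and $\tan(\pi z_0)=(2p-1)\tan(\pi\alpha/2)$. The bracket equals
\[
(2p-1)\sin\frac{\pi\alpha}2\cos(\pi z)-\cos\frac{\pi\alpha}2\sin(\pi z)
=\frac{-\cos(\pi\alpha/2)}{\cos(\pi z_0)}\,\sin\big(\pi(\theta-\alpha\rho)\big),
\]
and the fraction on the right is positive. Finally, $\alpha-1\le\alpha\rho\le1$ implies $|\theta-\alpha\rho|<1$, so the last sine has the sign of $\theta-\alpha\rho$.
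\end{proof}

\section{Applications of Theorem~\ref{thm:main}}\label{app:apps}
We first give three situations in which the upper tail is negligible.

\begin{proposition}\label{prop:T}
Each of the following implies \eqref{eq:T}:
\begin{enumerate}
\item[(i)] $\Ebb(X_+)^2<\infty$;
\item[(ii)] $X$ is in the domain of attraction of the normal law;
\item[(iii)] $\mu+b_t$ is an envelope for some deterministic $b_t>0$ satisfying \eqref{eq:S}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V=(X-\mu)_+$. Under (i), $\Ebb[V;V>y]\le y^{-1}\Ebb[V^2;V>y]=o(1/y)$, while $h(1/y)\ge h(1)/y$ for $y\ge1$.

Under (ii), $\Ebb[Y^2;|Y|\le y]$ is slowly varying, and therefore $y\,\Ebb[|Y|;|Y|>y]=o(\Ebb[Y^2;|Y|\le y])$ \citep[Sections VIII.9 and XVII.5]{feller}. It remains to note that $\Ebb[Y^2;|Y|\le y]\le y\,h(1/y)$.

Under (iii), the second Borel--Cantelli lemma gives $\sum_t\Pbb(V>b_t)<\infty$. Let $W=1/g(1/V)=V/h(1/V)$ on $\{V>0\}$, and $W=0$ otherwise. For large $t$, \eqref{eq:S} gives $g(1/b_t)\ge1/t$, so $W>t$ implies $V>b_t$. Hence $\Ebb W<\infty$. Since $h$ is nondecreasing,
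\[
\Ebb[V;V>y]=\Ebb[W\,h(1/V);V>y]\le h(1/y)\,\Ebb[W;V>y]=o(h(1/y)).\qedhere
\]
\end{proof}

Because Theorem~\ref{thm:main} gives a limit for $L_t^*$, it also determines the constant on the classical scale, even when $\ell_t/\log\log t$ oscillates.

\begin{corollary}\label{cor:loglog}
Assume \eqref{eq:T}. For every slow envelope, almost surely,
\[
\limsup_{t\to\infty}\frac{L_t}{\log\log t}=\limsup_{t\to\infty}\frac{\ell_t}{\log\log t}\in[0,1].
\]
The value is $1$ if $\Ebb|X|^{1+\eps}<\infty$ for some $\eps>0$. In particular, it is $1$ for every law in the domain of attraction of the normal law.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}, identity \eqref{eq:star} and Lemma~\ref{lem:scale}. A law attracted to the normal satisfies \eqref{eq:T} and has all moments of order less than $2$.
\end{proof}

All the remaining values occur, already for a constant envelope.

\begin{corollary}\label{cor:examples}
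Let $X\le0$ and $B_t=0$.
\begin{enumerate}
\item[(i)] If $0<\gamma<1$ and $\Pbb(X<-y)\sim\gamma y^{-1}(\log y)^{\gamma-1}e^{-(\log y)^\gamma}$, then $\limsup_tL_t/\log\log t=\gamma$ almost surely.
\item[(ii)] If $\Pbb(X<-y)\sim y^{-1}(\log y)^{-2}$, then $\limsup_tL_t/\log\log\log t=1$ almost surely.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\Pbb(|Y|>y)\sim-\omega'(y)$, where $\omega(y)=e^{-(\log y)^\gamma}$ in (i) and $\omega(y)=1/\log y$ in (ii). In particular $X$ is integrable. We have
\[
h(1/t)=\frac2t\int_0^ty\,\Pbb(|Y|>y)\,dy+\int_t^\infty\Pbb(|Y|>y)\,dy .
\]
Since $y|\omega'(y)|$ is slowly varying, the first term is asymptotic to $2t|\omega'(t)|=o(\omega(t))$. The second is asymptotic to $\omega(t)$. By Lemma~\ref{lem:scale}, $\ell_t$ equals $\gamma\log\log t+O(1)$ in (i) and $\log\log\log t+O(1)$ in (ii). Apply Theorem~\ref{thm:main}.
\end{proof}

\section{What happens when the envelope has critical size?}\label{app:crit}
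Under finite variance, \citet{rr} show that the constant is $0$ when $B_t/\sqrt{t/\log\log t}\to\infty$. The next result fills in the window between that regime and the slow one. In this window $t\,g(1/b_t)/\ell_t\to2/\beta^2$. So it is not enough, in place of \eqref{eq:S}, for this ratio to stay bounded away from zero.

\begin{proposition}\label{prop:crit}
Suppose $X$ has finite variance $\sigma^2$. Let $B_t=\mu+b_t$ be a deterministic envelope with $b_t\sim\beta\sigma\sqrt{t/(2\log\log t)}$, where $0<\beta<\infty$. Then almost surely
\[
\limsup_{t\to\infty}\frac{L_t}{\log\log t}=
\begin{cases}1,&\beta\le1,\\ 2/\beta-1/\beta^2,&\beta>1.\end{cases}
\]
\end{proposition}

\begin{proof}
Write $\lambda=v\sqrt{2\log\log t/(\sigma^2t)}$ and $\sum_{i\le t}Y_i=z_t\sqrt{2\sigma^2t\log\log t}$. The constraint $\lambda\le1/b_t$ reads $v\le1/\beta+o(1)$. By the Hartman--Wintner theorem, almost surely $z_t$ is bounded and $\limsup_tz_t=1$.

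The remainder $\log(1+u)-u+u^2/2$ is $o(u^2)$ at $0$ and is always at most $u^2/2$. For each $\eps\in(0,1)$, it is at least $-C_\eps u^2$ on $[-1+\eps,\infty)$. By the strong law, $t^{-1}\sum_{i\le t}Y_i^2\to\sigma^2$, and $t^{-1}\sum_{i\le t}Y_i^2\mathbf 1\{|Y_i|>\delta b_t\}\to0$ for every $\delta>0$. Since $t\lambda^2=O(\log\log t)$, we obtain
\[
Z_t(\lambda)\le\big(2vz_t-v^2+o(1)\big)\log\log t
\]
uniformly over $\lambda\le1/b_t$. The reverse inequality holds uniformly over $\lambda\le(1-\eps)/b_t$, because eventually $Y_i\ge-b_t$ for all $i\le t$. By Lemma~\ref{lem:dual}, after letting $\eps\downarrow0$, the $\limsup$ equals $\max_{0\le v\le1/\beta}(2v-v^2)$, which is the stated value.
\end{proof}

\end{document}
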